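# Best-in-Class Treatment Selection by the Kernel Ramp Method, and the Losses That Achieve It

Claude

*Autonomous unpublished manuscript*

### Summary

Huang and Fong (2014) combine biomarkers for treatment selection by minimizing a penalized weighted ramp loss. They prove that the ramp risk of their estimator converges to its infimum over the kernel class. When the class is misspecified, this leaves open what happens to the population burden of the estimated rule. We prove that the burden itself converges almost surely to its infimum over the class. The result needs no universality, margin or density condition, and it allows unbounded kernels and integrable weights. We also give a necessary and sufficient condition on a continuous margin loss with limits at infinity for this transfer from surrogate risk to burden, and we find the best constant in the corresponding regret inequality. For the ramp loss that constant is zero: the transfer holds for every distribution, yet no rate for the ramp risk implies any rate for the burden. The underlying argument extends to any finite number of treatments.

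### Keywords

Calibration; Kernel Method; Misspecification; Ramp Loss; Regret; Treatment Selection

## 1. Introduction

A main reason for estimating a treatment rule by direct optimization is protection against misspecification. If the ideal rule lies outside the chosen class, one still hopes to find the best rule inside it. Minimizing the empirical 0–1 loss achieves this for classes of finite Vapnik–Chervonenkis dimension (Kitagawa and Tetenov, 2018). Kernel methods replace that loss by a surrogate, such as the hinge loss (Zhao et al., 2012) or the ramp loss (Huang and Fong, 2014).

Theorem 2 of Huang and Fong (2014) states that, for bounded weights, the ramp risk of their estimator converges in probability to its infimum over the class. Their Theorem 1 links the ramp risk to the burden, but for minimizers over all measurable functions. Later theory uses the same unrestricted benchmark. Zhou et al. (2017) prove universal consistency and rates for a smoothed ramp loss with rich kernels. Wang (2026) extends the calibration inequalities of Bartlett et al. (2006) to treatment selection with general losses. These inequalities do not show that the best rule in a misspecified class is approached.

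Several authors have studied restricted classes. Convex losses can fail for linear rules (Ben-David et al., 2012), although the hinge loss succeeds for specially structured classes (Kitagawa et al., 2021). Long and Servedio (2013) treat classes containing an error-free rule. The bounds of Awasthi et al. (2022) contain additive minimizability gaps, which need not cancel under misspecification. Smoothed maximum score theory (Horowitz, 1992) relies on a continuously distributed score. The closest result is that of McAllester and Keshet (2011), who use probit and ramp losses to approach the best linear predictor for an arbitrary feature map. Their guarantee is for a randomly perturbed predictor.

In this paper we obtain the guarantee for the deterministic rule of Huang and Fong, and we determine which other losses share it. Section 2 describes the estimator and states the results. Section 3 applies them to specific losses and to linear marker combinations, and Section 4 is a discussion. Proofs are in the Appendix.

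## 2. Method

Let $Y$ be an unfavorable outcome, $T\in\{0,1\}$ a randomized treatment, $X\in\mathcal X$ the markers, and $\delta$ the ratio of treatment burden to disease burden. A weight is a random variable $W$ with
$$E(W\mid X)=E(Y\mid X,T=0)-E(Y\mid X,T=1)-\delta .$$
An example is the case-only weight $Y(1-T)/P(T=0)-YT/P(T=1)-\delta$. We assume only that $E|W|<\infty$, and write $w_\pm=\max(\pm w,0)$.

A marker combination $f$ recommends treatment when $f(X)>0$. Up to a constant not depending on $f$, its total burden is
$$\theta(f)=E\big[W_+I\{f(X)\le0\}+W_-I\{f(X)>0\}\big].$$
For a loss $\phi$, the surrogate risk is
$$\theta_\phi(f)=E\,L_\phi\{W,f(X)\},\qquad L_\phi(w,u)=w_+\phi(u)+w_-\phi(-u).$$

A *linear class* $\mathcal F$ is a vector space of real measurable functions on $\mathcal X$ that contains the constants. Its dimension may be infinite. The regret and the surrogate regret within the class are
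$$\mathcal R(f)=\theta(f)-\inf_{\mathcal F}\theta,\qquad \mathcal R_\phi(f)=\theta_\phi(f)-\inf_{\mathcal F}\theta_\phi .$$

### 2.1 The Penalized Estimator

Let $K$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, and take $\mathcal F=\{b+g:b\in\mathbb R,\ g\in\mathcal H\}$. From $n$ i.i.d. subjects with possibly estimated weights $\hat W_i$, the estimator minimizes
$$\frac1n\sum_{i=1}^nL_\phi\{\hat W_i,b+g(X_i)\}+\frac\lambda2\|g\|^2. \tag{1}$$
Huang and Fong use the ramp loss $h(u)=\min\{1,(1/2-u)_+\}$. Since $h(u)=\int_{-1/2}^{1/2}I(u\le s)\,ds$,
$$\theta_h(f)=\int_{-1/2}^{1/2}\theta(f-s)\,ds. \tag{2}$$
Thus a small ramp regret says that most cutoffs $s$ give good rules. The recommended rule uses the single cutoff $s=0$, which has no weight in (2). Controlling that cutoff is the problem we solve.

### 2.2 Theoretical Results

Call $\phi$ *class-calibrated* if, for every distribution of $(X,W)$ with $E|W|<\infty$, every linear class $\mathcal F$ and every sequence $f_k\in\mathcal F$,
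$$\mathcal R_\phi(f_k)\to0\quad\Longrightarrow\quad\mathcal R(f_k)\to0 .$$

**Theorem 1.** *Let $\phi:\mathbb R\to[0,\infty)$ be continuous, with limits $\ell_\pm=\lim_{u\to\pm\infty}\phi(u)$ in $[0,\infty]$.*

*(a) The loss $\phi$ is class-calibrated if and only if both of the following hold.*

- *(C1) $\ell_+<\ell_-<\infty$, and $\phi(u)+\phi(v)\ge\ell_-+\ell_+$ whenever $u+v\le0$.*
- *(C2) Either $2\phi(u)>\ell_-+\ell_+$ for all $u<0$, or $\phi(u)>\ell_+$ for all $u$.*

*If either condition fails, there is a counterexample with one finitely supported marker, the linear kernel and $W=\pm1$.*

*(b) Under (C1), put $\kappa=2\inf_{u\le0}\phi(u)-\ell_--\ell_+\ge0$. For every distribution and linear class,*
$$\kappa\,\mathcal R(f)\le\mathcal R_\phi(f),\qquad f\in\mathcal F. \tag{3}$$
*The constant is optimal. For each $\kappa'>\kappa$ there is an example with $W=\pm1$, $\mathcal R(f)=1/4$ and $\mathcal R_\phi(f)<\kappa'/4$.*

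The ramp loss satisfies (C1) and (C2). Its Fisher consistency therefore holds within every linear class, and for minimizing sequences as well as minimizers. It has $\kappa=0$, so no distribution-free inequality can give this conclusion. This differs from unrestricted classification, where calibration is equivalent to such an inequality (Bartlett et al., 2006).

For nonincreasing losses, the inequality in (C1) is condition A2 of Wang (2026, Theorem 2.9). It is used there as a sufficient condition in a bound against the unrestricted optimum. For losses that dominate the 0–1 loss and have limits 1 and 0, (3) is the familiar comparison behind margin bounds. Theorem 1 is proved in Appendix B.

We now turn to the estimator. To allow a sensitivity analysis in $\delta$, write $W=V-\delta$ and $\hat W_i=\hat V_i-\delta$, and let $\mathcal R^\delta$ be the corresponding regret.

**Theorem 2.** *Let $\phi$ be the ramp loss, or any Lipschitz loss satisfying (C1) and (C2). Suppose that $E|V|<\infty$ and that $n^{-1}\sum_i|\hat V_i-V_i|\to0$ almost surely. Let $\lambda_n\le\lambda_n'$ satisfy $n\lambda_n\to\infty$ and $\lambda_n'\to0$, and let $\varepsilon_n\to0$. Denote by $\mathcal M_n(\delta)$ the set of functions $b+g$ such that $(b,g)$ minimizes (1) to within $\varepsilon_n$ for some $\lambda\in[\lambda_n,\lambda_n']$. Then, for every compact $D\subset\mathbb R$,*
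$$\sup_{\delta\in D}\ \sup_{f\in\mathcal M_n(\delta)}\mathcal R^\delta(f)\to0\quad\text{almost surely}.$$
*The same holds for the surrogate regret.*

In particular, under the tuning conditions of Huang and Fong, their estimator $\hat f_n$ satisfies
$$\theta(\hat f_n)\to\inf_{f\in\mathcal F}\theta(f)\quad\text{almost surely}.$$
This covers the linear, polynomial, identical-by-state and Gaussian kernels, with discrete, continuous or mixed markers. The tuning parameter may be selected from the data in any manner within $[\lambda_n,\lambda'_n]$. The condition on $\hat V_i$ holds when randomization probabilities are replaced by sample proportions.

Huang and Fong take their infimum over the closure of the class. The closure under convergence in probability is again a linear class with the same $\inf\theta_h$, and Appendix B shows that $\inf\theta_h=\inf\theta$ on every linear class. So the closure changes neither target. Theorem 2 is proved in Appendix C.

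The next result shows that Theorem 2 cannot be given a rate in terms of the ramp regret. This is so even for the exact minimizer and a fixed distribution.

**Theorem 3.** *Take the ramp loss, the linear kernel on $\mathbb R$ and known weights. Let $\lambda_n$, $a_n$ and $\varepsilon_n$ be any positive sequences tending to zero. There are a distribution on $[-1,1]\times\{-1,0,1\}$ and a subsequence of sample sizes along which, with probability tending to one, (1) with $\lambda=\lambda_n$ has a unique minimizer $\hat f_n$, and*
$$\mathcal R_h(\hat f_n)\le\varepsilon_n,\qquad\mathcal R(\hat f_n)\ge a_n .$$

For example, the ramp regret can be below $e^{-n}$ while the regret is above $1/\log\log n$. The proof is in Appendix D.

### 2.3 More Than Two Treatments

Theorems 1 and 2 rest on a result that holds for $J\ge2$ treatments. Let $Z_1,\dots,Z_J$ be integrable costs, jointly distributed with $X$. For $u\in\mathbb R^J$, let $a(u)$ be the smallest index of a largest coordinate. Let $d(u)$ and $\bar d(u)$ be the smallest and largest of the gaps $|u_i-u_l|$, $i\ne l$. For scores $\mathbf f\in\mathcal F^J$, put
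$$\theta(\mathbf f)=E\,Z_{a\{\mathbf f(X)\}},\qquad\theta^*=\inf_{\mathcal F^J}\theta .$$

**Theorem 4.** *Let $\mathcal F$ be a linear class. Let $S$ be an exchangeable random vector in $\mathbb R^J$ satisfying at least one of the following.*

- *(S1) $P\{d(S)>0,\ \bar d(S)<t\}>0$ for every $t>0$.*
- *(S2) $P\{d(S)>t\}>0$ for every $t>0$.*

*If $\mathbf f_k\in\mathcal F^J$ and $E_S\,\theta(\mathbf f_k+S)\to\theta^*$, then $\theta(\mathbf f_k)\to\theta^*$.*

Independent Gumbel coordinates give the softmax rule, and independent normal coordinates give the probit rule. In both cases the randomization can be removed from any sequence that is asymptotically optimal within the class, at no asymptotic cost.

The proof, in Appendix A, considers the subjects whose top scores are nearly tied. A small perturbation in any direction of the class can break these ties without affecting other subjects. Optimality and symmetry force all such perturbations to be equally good. The device of Cramér and Wold (1936) then shows that, in the limit, the choice among tied treatments does not matter.

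## 3. Examples

The table applies Theorem 1 to several losses.

| Loss | Class-calibrated | $\kappa$ |
|---|---|---|
| Ramp $h(u)$ | Yes | $0$ |
| Smoothed ramp of Zhou et al. (2017) | Yes | $0$ |
| Sigmoid $(1+e^u)^{-1}$ | Yes | $0$ |
| $h(u-s)$, $0<s\le1/2$ | Yes | $2s$ |
| $h(u+s)$, $s>0$ | No, (C1) fails | – |
| Any convex loss | No, (C1) fails | – |
| $(1+e^{2u})^{-2}$ | No, (C1) fails | – |
| $\{h(u-1)+h(u+1)\}/2$ | No, (C2) fails | $0$ |

The ramp loss lies on the boundary. A shift in one direction gives a linear regret bound, and any shift in the other destroys the guarantee. The last two rows show that boundedness is not enough, even together with symmetry.

A density assumption restores a quantitative bound for linear marker combinations.

**Proposition 1.** *Suppose that $X$ has a bounded density on the unit ball of $\mathbb R^p$, that $W$ is bounded, and that $\mathcal F$ consists of the affine functions. Then $\mathcal R(f)\le C\,\mathcal R_h(f)^{1/2}$ for all $f\in\mathcal F$, where $C$ depends only on $p$ and the two bounds. The exponent $1/2$ cannot be increased.*

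The proof is in Appendix E.

## 4. Discussion

The kernel ramp method has the robustness that motivated it: its deterministic rule approaches the smallest burden available in the class, whether or not the class is correctly specified. If a distribution-free transfer of rates is wanted, (3) suggests the shifted loss $h(u-s)$, which is still a difference of two hinge functions.

The results have three limits. First, like the theorem of Huang and Fong, Theorem 2 concerns global optimization, here up to a vanishing tolerance. We do not claim that the difference of convex functions algorithm reaches that tolerance. Second, the kernel is fixed. Third, the intercept is needed. If $X=\pm1$ with equal probability, $W=-1$ and $f(x)=\beta x$, then every $\beta$ minimizes the ramp risk, but only $\beta=0$ minimizes the burden.

## Appendix

### A. Proof of Theorem 4

Define the finite measure $Q(B)=E\{\sum_i|Z_i|\,I(X\in B)\}$. Two rules that agree outside $B$ have expected costs within $Q(B)$ of each other. Put $e_k=E_S\theta(\mathbf f_k+S)-\theta^*$, so that $e_k\to0$.

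*Step 1: Separating near ties from clear differences.* Fix $N\ge2$. Choose $0<\alpha^{(j)}\le\beta^{(j)}$, $j=1,\dots,N$, such that the intervals $[\alpha^{(j)},N^2\beta^{(j)})$ are disjoint and each event
$$\{\alpha^{(j)}\le d(S),\ \bar d(S)\le\beta^{(j)}\}$$
has positive probability. Under (S1) choose the intervals successively closer to zero, and under (S2) successively farther from it. Let $\pi_N>0$ be the smallest of the $N$ probabilities.

For given $k$ and $j$, consider the set of $x$ at which some gap $|f_{ki}(x)-f_{kl}(x)|$ lies in the $j$th interval. Each $x$ belongs to at most $J^2$ of these $N$ sets. One of them therefore has $Q$-measure at most $J^2Q(\mathcal X)/N$.

Let $N=N_k\to\infty$ so slowly that $e_k/\pi_{N_k}\to0$. Write $B_k$ for the selected set, $\alpha_k,\beta_k$ for its constants, and $A_k$ for its event. Then $Q(B_k)\to0$. Since $\theta(\mathbf f_k+s)\ge\theta^*$ for every $s$,
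$$0\le E_S\{\theta(\mathbf f_k+S)\mid A_k\}-\theta^*\le e_k/\pi_{N_k}\to0. \tag{4}$$

Define the set of nearly best treatments
$$\mathcal T_k(x)=\{i:f_{ki}(x)>\max_lf_{kl}(x)-\alpha_k\}.$$
The scores of its members differ by less than $\alpha_k$. If $x\notin B_k$, each nonmember is at least $N_k^2\beta_k$ below the maximum, and hence more than $(N_k^2-1)\beta_k$ below every member. So, for $x\notin B_k$,
$$\alpha_k\le d(s),\quad\bar d(s)\le(N_k^2-1)\beta_k\quad\Longrightarrow\quad a\{\mathbf f_k(x)+s\}=\arg\max_{i\in\mathcal T_k(x)}s_i. \tag{5}$$
Conditionally on $A_k$, the vector $S$ is exchangeable and satisfies the hypothesis of (5). The selected treatment is then uniform on $\mathcal T_k(x)$. By (4),
$$M_k:=E\Big\{\frac1{|\mathcal T_k(X)|}\sum_{i\in\mathcal T_k(X)}Z_i\Big\}\to\theta^*. \tag{6}$$

*Step 2: Every fixed way of breaking ties is optimal.* Call $\mathbf g\in\mathcal F^J$ generic if its coordinates are distinct $Q$-almost everywhere. Let $\Psi_k(\mathbf g)$ be the expected cost of choosing the member of $\mathcal T_k(x)$ with the largest $g_i(x)$.

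The vector $s=N_k\beta_k\mathbf g(x)$ satisfies the hypothesis of (5) when $d\{\mathbf g(x)\}\ge1/N_k$ and $\bar d\{\mathbf g(x)\}\le N_k-1$. For generic $\mathbf g$, this fails on a set whose $Q$-measure tends to zero. Hence
$$\Psi_k(\mathbf g)=\theta(\mathbf f_k+N_k\beta_k\mathbf g)+o(1)\ge\theta^*-o(1).$$
The same bound holds for each of the $J!$ coordinate permutations of $\mathbf g$. The average of $\Psi_k$ over these permutations is exactly $M_k$. By (6),
$$\Psi_k(\mathbf g)\to\theta^*\quad\text{for every generic }\mathbf g. \tag{7}$$

*Step 3: Isolating two treatments.* Fix $i\ne l$ and let $\chi_k(x)=I\{i,l\in\mathcal T_k(x)\}$. Take $g\in\mathcal F$, a number $t$ with $Q(g=t)=0$, and $L>0$.

Define $\mathbf g$ by $g_i=g$ and $g_l=t$. For its remaining coordinates use distinct constants below $\min(t,-L)$ that are not atoms of $g$ under $Q$. Define $\mathbf g'$ in the same way, but with $g_i'=t+1$. Both vectors are generic.

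On $\{g>-L,\ g\ne t\}$, the two choices differ exactly when $\chi_k=1$ and $g<t$. In that case $\mathbf g$ chooses $l$ and $\mathbf g'$ chooses $i$. Thus
$$\Big|\Psi_k(\mathbf g)-\Psi_k(\mathbf g')-E\big[(Z_l-Z_i)\chi_k(X)I\{g(X)<t\}\big]\Big|\le2Q(g\le-L).$$
Using (7) and then letting $L\to\infty$ gives
$$E\big[(Z_l-Z_i)\chi_k(X)I\{g(X)<t\}\big]\to0. \tag{8}$$

*Step 4: Ties carry no treatment effect.* Let $\mathcal G$ be the $\sigma$-field on $\mathcal X$ generated by $\mathcal F$. Let $\Delta_i$ be a $\mathcal G$-measurable function with $\Delta_i(X)=E(Z_i\mid X^{-1}\mathcal G)$. The functions $\chi_k$ are $\mathcal G$-measurable.

Every subsequence has a further subsequence along which $\chi_k$ converges weakly in $L^2(\mathcal G,P_X)$ to some $\chi$ with $0\le\chi\le1$. By uniform boundedness, the convergence also holds against integrable functions. Consider the finite signed measure $d\nu=(\Delta_l-\Delta_i)\chi\,dP_X$ on $\mathcal G$.

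By (8), for each $g\in\mathcal F$ we have $\nu(g<t)=0$ for all but countably many $t$. So the image of $\nu$ under $g$ is zero. Because $\mathcal F$ is a vector space, the image of $\nu$ under any finite tuple $(g_1,\dots,g_r)$ from $\mathcal F$ has zero Fourier transform, and is therefore zero. The sets determined by finite tuples form an algebra generating $\mathcal G$. Hence $\nu=0$.

Along the further subsequence, it follows that
$$\int|\Delta_l-\Delta_i|\chi_k\,dP_X\to\int|\Delta_l-\Delta_i|\chi\,dP_X=0.$$
The first subsequence was arbitrary, so this holds along the whole sequence. Finally, $a(\mathbf f_k)\in\mathcal T_k$, and both are $\mathcal G$-measurable. Therefore
$$|\theta(\mathbf f_k)-M_k|\le\sum_{i<l}\int|\Delta_l-\Delta_i|\,I(i,l\in\mathcal T_k)\,dP_X\to0 .$$
Together with (6), this proves the theorem. ∎

### B. Proof of Theorem 1

**Sufficiency and inequality (3).** Assume (C1). Letting $u\to-\infty$ in it gives $\phi\ge\ell_+$. After an affine change of $\phi$, we may assume $\ell_+=0$ and $\ell_-=1$.

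Put $m(u)=\inf_{v\le u}\phi(v)$. This function is continuous and nonincreasing, with limits 1 and 0. By (C1), $m(u)+m(-u)\ge1$. For $u\ge0$ define
$$q_1(u)=1-m(-u),\qquad q_2(u)=\min\{m(u),1/2\}.$$
Both are continuous and decrease to zero, and $q_1\le q_2\le1/2$.

For either $q=q_1$ or $q=q_2$, let $U$ be a symmetric random variable with $P(U>u)=q(u)$ for $u\ge0$. Then $P(U\ge u)=q(u)\le m(u)$ for $u>0$, and $P(U\ge u)=1-q(-u)\le m(u)$ for $u\le0$. By symmetry we also have $P(U<u)\le m(-u)$. Since $m\le\phi$,
$$E_U\theta(f-U)\le\theta_\phi(f).$$
In particular $\inf_{\mathcal F}\theta\le\inf_{\mathcal F}\theta_\phi$. Conversely, $\phi$ is bounded, so dominated convergence gives $\theta_\phi(kf-\sqrt k)\to\theta(f)$. The two infima are therefore equal, and
$$E_U\mathcal R(f-U)\le\mathcal R_\phi(f). \tag{9}$$

With $q=q_1$ we have $P(U=0)=2m(0)-1=\kappa$. This proves (3), and it proves class-calibration when $\kappa>0$.

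Suppose that $\kappa=0$ and (C2) holds. There are two cases.

- If $\phi>1/2$ on $(-\infty,0)$, then $m(-u)>1/2$ for $u>0$. The choice $q_1$ gives $P(0<|U|\le u)>0$ for all $u>0$.
- If $\phi>0$ everywhere, then $m>0$ everywhere. The choice $q_2$ makes $U$ unbounded.

Apply Theorem 4 with $J=2$, $(Z_1,Z_2)=(W_+,W_-)$, $\mathbf f_k=(0,f_k)$ and $S=(U/2,-U/2)$. Condition (S1) holds in the first case and (S2) in the second. By (9), $\mathcal R_\phi(f_k)\to0$ implies $\mathcal R(f_k)\to0$.

**Necessity of (C1).** Let $\phi$ be class-calibrated, and use the class $f(x)=b+\beta x$ on $\mathbb R$. A positive or negative mass means an atom with $W=1$ or $W=-1$. We leave masses unnormalized, since normalization multiplies all risks by the same constant.

For $1/2<p\le1$ put $\psi_p(u)=p\phi(u)+(1-p)\phi(-u)$. Place positive mass $p$ and negative mass $1-p$ at a single point. Every nonpositive score there has regret $2p-1$, so $\inf_{u\le0}\psi_p>\inf\psi_p$. By continuity, there is $u_0>0$ with
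$$\inf_{u\le u_0}\psi_p(u)>\inf\psi_p. \tag{10}$$

We claim that
$$\inf\psi_p=\lim_{u\to\infty}\psi_p(u). \tag{11}$$
Otherwise there are $u_1>u_0$ and $\gamma>0$ such that $\psi_p\ge\inf\psi_p+\gamma$ outside $[u_0,u_1]$, and $\psi_p$ has a minimizer $u^*$. Place the masses $p$ and $1-p$ at each of $x=0$ and $x=1$. Add a negative mass $\epsilon>0$ at $-\eta$, where $0<\eta<u_0/u_1$ and $\epsilon\phi(-u^*)<\gamma$.

Comparison with the constant $u^*$ shows that every minimizing sequence eventually has $f(0),f(1)\in[u_0,u_1]$. Then $f(-\eta)\ge u_0-\eta u_1>0$. Its burden exceeds that of $x+\eta/2$ by $\epsilon$. This contradicts class-calibration and proves (11).

For $p=1$, (10) and (11) give $\ell_+=\inf\phi<\ell_-$. For $p<1$, (11) gives $p\ell_++(1-p)\ell_-\le\psi_p(u)$ for all $u$. Thus $\ell_-<\infty$, and letting $p\downarrow1/2$ proves the inequality in (C1) when $u+v=0$. Normalize again so that $\ell_+=0$ and $\ell_-=1$.

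Suppose that $\phi(u)+\phi(v)<1$ for some $u+v<0$. By (10) with $p=1$, there are $u_0>0$ and $H>0$ such that $H\phi\ge1$ on $(-\infty,u_0]$. Use the following atoms.

| Location | $-M$ | $-M+\eta$ | $u$ | $-v$ | $M$ |
|---|---|---|---|---|---|
| Sign | $-$ | $+$ | $+$ | $-$ | $+$ |
| Mass | $H$ | $\epsilon$ | $1$ | $1$ | $H$ |

Choose $M>1+\max(|u|,|v|)$ large and $\epsilon,\gamma>0$ small, so that
$$\phi(u)+\phi(v)+2H\phi(M)+\epsilon\sup\phi<1-\gamma .$$
For any $\eta\in(0,1)$, comparison with $f(x)=x$ shows that a minimizing sequence eventually has $\theta_\phi(f)<1-\gamma$. Such an $f$ satisfies $f(-M)<-u_0$ and $f(M)>u_0$, so $\beta>0$.

Choose $u_1>0$ with $\phi>1-\gamma$ on $(-\infty,-u_1)$. Then $f(u)\ge-u_1$ and $f(-v)\le u_1$, so $\beta\le2u_1/|u+v|$. Fix $\eta<u_0|u+v|/(2u_1)$. It follows that $f(-M+\eta)<0$.

Being increasing, $f$ also errs at one of the two unit masses. Its burden is therefore at least $1+\epsilon$. The rule that treats to the right of $-M+\eta/2$ has burden 1. This contradiction proves (C1).

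**Necessity of (C2) and optimality of $\kappa$.** Assume (C1), with the same normalization. For $u<0$ and $M>|u|$, put mass $1/4$ at each of $-M,u,-u,M$, with signs $-,+,-,+$. The best affine rule makes one error, so $\inf\theta_\phi=\inf\theta=1/4$. For $f(x)=x$,
$$\mathcal R(f)=\tfrac14,\qquad\mathcal R_\phi(f)=\tfrac14\{2\phi(u)-1+2\phi(M)\}.$$
Taking $\phi(u)$ close to $m(0)$ and $M$ large proves the last statement of (b).

If (C2) fails, there are $u<0$ with $\phi(u)=1/2$ and $M$ with $\phi(M)=0$. Condition (C1) forces $M>|u|$. Then $\mathcal R_\phi(f)=0$ and $\mathcal R(f)=1/4$, so $\phi$ is not class-calibrated. ∎

### C. Proof of Theorem 2

Write $\theta_\phi^\delta$ and $\hat\theta_\phi^\delta$ for the population and empirical surrogate risks with the true weights $V-\delta$. The loss is bounded, and
$$|L_\phi(w,u)-L_\phi(w',u)|\le\|\phi\|_\infty|w-w'|. \tag{12}$$
We first show that, for fixed $\delta$ and $B>0$,
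$$\sup_{b\in\mathbb R,\ \|g\|^2\le B/\lambda_n}|\hat\theta^\delta_\phi(b+g)-\theta^\delta_\phi(b+g)|\to0\quad\text{almost surely}. \tag{13}$$
The supremum is measurable because $\mathcal H$ is separable.

Multiply the loss by the indicator of $A_M=\{|W|\le M,\ K(X,X)\le M\}$. On $A_M$ we have $|g(X)|\le r_n:=(BM/\lambda_n)^{1/2}$, where $r_n\to\infty$ and $r_n/\sqrt n\to0$. Since $\phi$ has finite limits, truncating $b$ to $[-2r_n,2r_n]$ changes the loss by $o(1)$, uniformly.

For independent random signs $\sigma_i$, the reproducing property gives
$$E\sup_{|b|\le2r_n,\ \|g\|^2\le B/\lambda_n}\Big|\frac1n\sum_i\sigma_iI_{A_M}(X_i,W_i)\{b+g(X_i)\}\Big|\le\frac{3r_n}{\sqrt n}.$$
On $A_M$ the loss is Lipschitz in the score, with a constant not depending on $n$. The standard symmetrization and contraction inequalities (see Bartlett and Mendelson, 2002) therefore bound the expected uniform deviation over this set by $O\{(1+r_n)/\sqrt n\}=o(1)$.

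Changing one observation changes that deviation by at most $M\|\phi\|_\infty/n$. The bounded differences inequality and the Borel–Cantelli lemma give almost sure convergence to zero.

By the strong law, the contribution from outside $A_M$ has limit superior at most $2\|\phi\|_\infty E(|W|I_{A_M^c})$. Letting $M\to\infty$ through the integers proves (13).

Now fix an outcome for which $n^{-1}\sum_i|\hat V_i-V_i|\to0$ and (13) holds for all rational $\delta$ and all positive integers $B$. By (12), it then holds for all real $\delta$.

Along any subsequence, take $\delta_n\in D$ and $f_n=b_n+g_n\in\mathcal M_n(\delta_n)$. Pass to a further subsequence with $\delta_n\to\delta$. By (12), the loss term of (1) differs from $\hat\theta^\delta_\phi$ by $o(1)$, uniformly over all functions. Since the tuning parameter lies in $[\lambda_n,\lambda_n']$, comparison with any fixed $(b,g)$ gives
$$\hat\theta^\delta_\phi(f_n)+\frac{\lambda_n}2\|g_n\|^2\le\hat\theta^\delta_\phi(b+g)+\frac{\lambda_n'}2\|g\|^2+o(1)=\theta^\delta_\phi(b+g)+o(1).$$
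Thus $\lambda_n\|g_n\|^2$ is bounded, and (13) applies to $f_n$. Taking the infimum over $(b,g)$ yields $\mathcal R^\delta_\phi(f_n)\to0$. Theorem 1 then gives $\mathcal R^\delta(f_n)\to0$.

Replacing $\delta$ by $\delta_n$ changes either regret by $O(|\delta_n-\delta|)$. The subsequence and the choices of $\delta_n$ and $f_n$ were arbitrary, so the convergence is uniform. ∎

### D. Proof of Theorem 3

*Construction.* Stage $k$ consists of four atoms, each of mass $w_k$, at the points
$$c_k+\gamma_kz,\qquad z=-1,\,-\eta_k,\,\eta_k,\,1,$$
with weights $-1,1,-1,1$. All remaining mass is placed at $(X,W)=(0,0)$.

Start with $w_1=1/8$, $c_1=0$ and $\bar\gamma_1=1$. Given $w_k,c_k,\bar\gamma_k$, and a large sample size $n=n_k$ to be chosen below, set
$$\gamma_k=\min\{\bar\gamma_k,(\lambda_nn^{1/4})^{1/2}\},\qquad\eta_k=\min(\varepsilon_n,1/n),$$
$$c_{k+1}=c_k+\tfrac34\gamma_k,\qquad\bar\gamma_{k+1}=\tfrac18\gamma_k,\qquad w_{k+1}=\tfrac1{16}\min(w_k,\varepsilon_n,n^{-2}).$$
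Each stage lies between the third and fourth atoms of every earlier stage. In the coordinate $z=(x-c_k)/\gamma_k$, the atoms of earlier stages satisfy $|z|\ge2$. The stages after $k$ have total mass at most $\min(\varepsilon_n,n^{-2})/2$.

For any affine $f$, stage $j$ contributes at least $w_j$ to $\theta(f)$. By (2), it also contributes at least $w_j$ to $\theta_h(f)$. A cutoff at the limit of the $c_k$ makes one error per stage. Hence $\inf\theta_h=\inf\theta=\sum_jw_j$.

*The minimizer at stage $k$.* Hold the earlier stages fixed, move the mass of later stages provisionally to $(0,0)$, and let $n\to\infty$. Write $f=b+\beta z$ and $\eta=\eta_k$. The penalty is $\Lambda\beta^2/2$, where
$$\Lambda=\lambda_n/\gamma_k^2=\max(\lambda_n/\bar\gamma_k^2,\ n^{-1/4})\to0.$$
We show that $(b,\beta)=(0,1/2)$ is the unique minimizer with probability tending to one.

This point attains the smallest possible ramp risk on each earlier stage. The empirical frequencies of the $4k$ atoms are within $O_P(n^{-1/2})$ of their masses. So every $(b,\beta)$ whose criterion is no larger satisfies
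$$w_k\{h(\beta-b)+h(\beta+b)+h(b-\beta\eta)+h(-b-\beta\eta)-1\}+\frac{\Lambda\beta^2}2\le w_k\eta+\frac\Lambda8+O_P(n^{-1/2}),$$
uniformly in $(b,\beta)$.

The expression in braces is nonnegative, and $\eta+n^{-1/2}=o(\Lambda)$. Hence $\beta^2\le1/4+o_P(1)$. The third and fourth terms in braces sum to at least $1-2|\beta|\eta$, so $h(\beta-b)+h(\beta+b)=o_P(1)$. This gives $\beta-|b|\ge1/2-o_P(1)$. All such $(b,\beta)$ are therefore within $o_P(1)$ of $(0,1/2)$.

Put $s_1=\beta-b-1/2$ and $s_2=\beta+b-1/2$. Let $p_1,\dots,p_4$ be the empirical frequencies at stage $k$. On a fixed small square about $s=0$, the earlier stages contribute a constant. Up to a constant, the criterion there is
$$p_1(s_1)_-+p_4(s_2)_-+G,\qquad G=(p_3-p_2)b+(p_2+p_3)\beta\eta+\Lambda\beta^2/2 .$$
The partial derivatives of $G$ with respect to $s_1$ and $s_2$ are
$$\tfrac12\{\Lambda\beta+(p_2+p_3)\eta\mp(p_3-p_2)\}.$$
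With probability tending to one, both lie in $(0,\min(p_1,p_4))$ throughout the square. The criterion is then strictly decreasing in each $s_i$ for $s_i<0$ and strictly increasing for $s_i>0$. Its unique minimizer is $s=0$, that is, $f=z/2$.

*Conclusion.* Choose $n_k>n_{k-1}$, with $n_1\ge2$, so that this event has probability at least $1-1/k$ and $a_{n_k}\le w_k$. Restoring the later stages changes the sample with probability at most $1/n_k$.

The function $z/2$ makes two errors at stage $k$, so its regret is at least $w_k\ge a_{n_k}$. Its ramp regret is at most
$$w_k\eta_k+4\sum_{j>k}w_j\le\varepsilon_{n_k}.\qquad∎$$

### E. Proof of Proposition 1

Let $e=\mathcal R_h(f)$. By (2) and the equality of the two infima, $e=\int_{-1/2}^{1/2}\mathcal R(f-s)\,ds$. Averaging over $|s|\le t$ gives, for $0<t\le1/2$,
$$\mathcal R(f)\le\frac e{2t}+E\big[|W|\,I\{|f(X)|\le t\}\big].$$

Suppose first that $\sup|f|\ge1/4$ on the ball, and let $t\le1/8$. Either $\{|f|\le t\}$ misses the ball, or the slope of $f$ has norm at least $1/16$. In both cases the last term is $O(t)$. Take $t=\min(\sqrt e,1/8)$, or let $t\downarrow0$ if $e=0$. Since $e\le E|W|$, the bound follows.

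Suppose next that $\sup|f|<1/4$. Cutoffs in $[1/4,1/2]$ treat nobody, and cutoffs in $[-1/2,-1/4]$ treat everybody. Hence $\mathcal R(1)+\mathcal R(-1)\le4e$. If $f$ is not identically zero, then $P\{f(X)=0\}=0$, and so
$$\mathcal R(f)+\mathcal R(-f)=\mathcal R(1)+\mathcal R(-1).$$
If $f$ is identically zero, then $\mathcal R(f)=\mathcal R(-1)$. In either case $\mathcal R(f)\le4e$, which gives the bound.

For sharpness, let $X$ be uniform on $[-1,1]$ and let $0<\eta<1/4$. Set $W=\operatorname{sgn}(X)$ when $|X|>1/2$, $W=-\operatorname{sgn}(X)$ when $|X|\le\eta$, and $W=0$ otherwise. Treating to the right of $1/2$ is optimal among affine rules. For $f(x)=x$ and $|s|\le1/2$ we have $\mathcal R(f-s)=(\eta-|s|)_+/2$. Hence $\mathcal R(f)=\eta/2$ and $\mathcal R_h(f)=\eta^2/2$. Letting $\eta\to0$ rules out any larger exponent. ∎
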